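# Gaussian mixtures for a signal and its rates of change: frozen weights and the cost of an arrow of time

Claude

*Autonomous unpublished manuscript*

## Abstract

Wearable devices make it possible to study the joint distribution of a biomarker and its derivatives. A recent model for continuous glucose monitoring represents this distribution by $K$ fixed Gaussians with time-varying weights. We ask which of these mixtures are the distribution of any signal at all, and we classify them for every derivative order. In all of them, the joint law of the coordinates other than the highest derivative is constant in time and invariant under time reversal. Thus the glucose distribution cannot move and, once acceleration is included, rises and falls must have the same distribution. We then determine how many components are needed to escape these restrictions. For bounded dictionaries with unequal covariances, the least fitting error compatible with a motion or asymmetry of size $\Delta$ is $(\Delta/K)^{\Theta(K)}$, both in maximum mean discrepancy and in $L^1$. If velocity and acceleration are finite differences with step $h$ and the fit is exact, the required number of components has order $1/h$.

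## 1. Introduction

Describing a physiological signal by its distribution is now a common strategy in digital health. For glucose $G$, the multivariate glucodensity of Matabuena et al. (2025) is the joint law of $(G,\dot G)$ or $(G,\dot G,\ddot G)$. Álvarez-López and Matabuena (2026) model the first of these with a shared Gaussian dictionary whose weights follow a neural ODE. They also prove that such mixtures approximate every continuous curve of densities in $L^1$.

The coordinates of a glucodensity are linked, because each is the derivative of the previous one. The approximation theorem takes no account of this link. In this paper, we ask when a mixture from the model is itself the law of a signal and its derivatives, and how close it can come otherwise.

### Problem formulation

Fix $k\ge1$. For $x=(x_0,\dots,x_k)\in\mathbb R^{k+1}$, write
$$y=(x_0,\dots,x_{k-1}),\qquad y'=(x_1,\dots,x_k).$$
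A *signal* is a jointly measurable process $J(t)=(G(t),\dot G(t),\dots,G^{(k)}(t))$, $t\in[0,1]$, with $\sup_t\mathbb E|J(t)|<\infty$, in which each of the first $k$ coordinates is almost surely a primitive of the next. A curve of laws $(\mu_t)$ is *realizable* if $\mu_t$ is the law of $J(t)$ for some signal and all $t$. A law is *steady* if the constant curve with that value is realizable. In particular, the law of a stationary signal is steady.

The model is
$$f_t(x)=\sum_{s=1}^K\alpha_s(t)\,\mathcal N(x\mid m_s,\Sigma_s),\tag{1}$$
where $\alpha(t)$ lies in the probability simplex and each $\Sigma_s$ is positive definite. Let $\rho_t$ be the density of $y$ under $f_t$, and let $Ry=(x_0,-x_1,x_2,\dots)$ denote time reversal. The *motion* and *asymmetry* of the model are
$$\operatorname{Mot}=\sup_t\|\rho_t-\rho_0\|_{L^1},\qquad \operatorname{Asym}=\|\rho_0-\rho_0\circ R\|_{L^1}.$$

### Signal distributions and Gaussian mixtures

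To our knowledge, the realizability of (1) has not been studied. The closest results concern stationary signals. Mazo and Salz (1970) showed that these satisfy $\mathbb E[\dot G\mid G]=0$, and scalar stationary Gaussian processes are known to be reversible (Weiss, 1975). Our signals need not be Gaussian processes or mixtures of them, since only their one-time laws are constrained. Probability currents that do transfer weight between Gaussians are constructed by Chertkov (2026), without requiring position and velocity to form a Gaussian mixture jointly. Delon and Desolneux (2020) reduce Gaussian mixture couplings to couplings of components, an idea that we use for sampled signals.

Our quantitative bounds draw on the theory of mixture identifiability. Sign changes and projections are used by Kalai et al. (2010), and sign changes also settle the Ho–Nguyen conjecture (Zhang and Zhang, 2026). Nguyen et al. (2026) obtain sharp inverse inequalities for a fixed number of components. Interpolation by polynomial solutions of the heat equation, combined with Sturm's counting of their zeros, appears in arXiv:2612.49006. We combine these ideas with the Remez inequality to make the dependence on $K$ explicit.

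Our examples use moment matching (Ghosal and van der Vaart, 2001). The order $\log(1/\delta)/\log\log(1/\delta)$ found below also governs worst-case approximation of compactly supported location mixtures with a common variance (Ma et al., 2024). Our lower bound holds for the most favorable signal and allows unequal covariances.

### Contributions

1. We characterize the realizable mixtures by linear equations in the weights (Theorem A.1). All of them satisfy $\operatorname{Mot}=\operatorname{Asym}=0$. For a generic dictionary, no weight vector is realizable.

2. We show that steady Gaussian mixtures are dense among steady laws if and only if $k=1$ (Corollary A.2).

3. We prove that a bounded model within $\delta$ of a signal with bounded second moments satisfies $\operatorname{Mot}\le CK^C\delta^{c/K}$. If its weights are constant, it lies within the same distance of an exactly steady mixture (Theorem A.3). Examples match this bound up to constants in the exponents (Theorem A.5).

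4. For exact fits to finite differences with step $h$ and $k=2$, we bound the motion, and the asymmetry of steady fits, by $CKh$. The threshold $K\asymp1/h$ is attained (Theorem A.6).

The number of components needed for a fixed small motion, or for a fixed small asymmetry with constant weights and $k\ge2$, is therefore as follows.

| Derivatives | Fit | Components needed |
|---|---|---|
| Exact | Exact | No finite number suffices |
| Finite differences, $k=2$ | Exact | $K\asymp 1/h$ |
| Exact | Error $\delta$ | $K\asymp\log(1/\delta)/\log\log(1/\delta)$ |

## 2. Clinical motivation: fast rises and slow falls

Glucose may rise quickly after a meal and return slowly. The distribution of $G$ cannot detect this pattern, because it does not change when the record is read backwards. The distribution of $(G,\dot G)$ detects it as an asymmetry in the rate of change. Including acceleration might be expected to describe the pattern better. For exactly realizable Gaussian mixtures, however, including acceleration forces this asymmetry to vanish.

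## 3. Methodology

### 3.1 Methodological background

We use the maximum mean discrepancy (MMD) with kernel $\exp(-|x-\tilde x|^2/2\sigma^2)$. Writing $\widehat\mu(\zeta)=\int e^{i\zeta\cdot x}d\mu$, we have
$$\operatorname{MMD}^2(\mu,\nu)=\Big(\frac{\sigma^2}{2\pi}\Big)^{(k+1)/2}\int|\widehat\mu-\widehat\nu|^2e^{-\sigma^2|\zeta|^2/2}\,d\zeta.\tag{2}$$
MMD is at most the $L^1$ distance, and at most $W_1/\sigma$, where $W_1$ is the Wasserstein distance.

Fix $B\ge1$. A dictionary is *bounded* if $|m_s|\le B$ and $B^{-1}\mathsf{Id}\preceq\Sigma_s\preceq B\,\mathsf{Id}$ for all $s$. A signal is *admissible* if $\mathbb E|J(t)|^2\le B$ for all $t$. We assume no separation between components and no lower bound on weights. Positive constants $c,C$ may change from line to line. They depend only on $k,B,\sigma$, and never on $K$. Throughout, $Z$ is a standard normal variable.

The proofs use three published results.

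**(F1) Flows** (Ambrosio et al., 2008, Proposition 8.1.8). Suppose that a weakly continuous curve of laws solves $\partial_t\mu_t+\operatorname{div}(v_t\mu_t)=0$ on $[0,1]$. Assume that $v_t$ is locally bounded and locally Lipschitz, uniformly in $t$, and that $\iint|v_t|\,d\mu_t\,dt<\infty$. Then the flow of $v$ exists on $[0,1]$ from $\mu_0$-almost every point and carries $\mu_0$ to $\mu_t$.

**(F2) Zeros** (Kalai et al., 2010, Proposition 7). A nontrivial linear combination of $M$ univariate Gaussian densities with distinct variances has at most $2(M-1)$ zeros.

**(F3) Remez inequality** (Brudnyi and Ganzburg, 1973). If $V\subset\mathbb R^d$ is a convex body, $E\subset V$ has positive measure, and $p$ is a real polynomial of degree at most $D$, then
$$\sup_V|p|\le(4d|V|/|E|)^D\sup_E|p|.$$

### 3.2 Proposed framework

For a law $\mu$ and $\xi\in\mathbb R^k$, define
$$\chi_\mu(\xi)=\int e^{i\xi\cdot y}\,d\mu,\qquad F_\mu(\xi)=\int i\,\xi\cdot y'\,e^{i\xi\cdot y}\,d\mu.$$
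By the chain rule and Fubini's theorem, every realizable curve satisfies
$$\chi_{\mu_t}-\chi_{\mu_0}-\int_0^tF_{\mu_u}\,du=0.\tag{3}$$

Let $\mathbb E_s$ and $\operatorname{Cov}_s$ refer to component $s$, and let $\varphi_s$ be its density in $y$. Put
$$\theta_s=(\mathbb E_sy,\operatorname{Cov}_sy),\qquad b_s=\mathbb E_sy',\qquad \Gamma_s=\tfrac12\{\operatorname{Cov}_s(y',y)+\operatorname{Cov}_s(y,y')\}.$$
Components with the same $\theta_s$ form a *class*. For $k=1$, a class consists of components with the same glucose marginal, $b_s$ is the mean rate, and $\Gamma_s$ is the glucose–rate covariance.

Differentiating the Gaussian characteristic function shows that, for the model (1), the left side of (3) equals
$$\mathcal E_t(\xi)=\sum_{s=1}^K\big\{a_s-w_s(i\xi\cdot b_s-\xi^\top\Gamma_s\xi)\big\}\widehat\varphi_s(\xi),\tag{4}$$
where $a_s=\alpha_s(t)-\alpha_s(0)$ and $w_s=\int_0^t\alpha_s(u)\,du$.

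**Intuition.** The rates carried by a component can shift or stretch its marginal. These effects are derivatives of $\varphi_s$, which cannot cancel a multiple of a different Gaussian. Each class must therefore balance (4) on its own. Approximate cancellation is possible along chains of nearby components, and the main task is to bound how accurate it can be.

## 4. Case study: consequences for glucodensity models

In the trial analysis of Álvarez-López and Matabuena (2026), each distribution summarizes one week, while derivatives are measured per minute. The conclusion $\operatorname{Mot}=0$ therefore does not contradict the weekly changes they report. The relevant constraint is steadiness. If $\nu$ is the occupation law of a path over $r$ intervals of total length $L$, the chain rule gives
$$|F_\nu(\xi)|\le 2r/L.\tag{5}$$

A related identity holds for their centered differences $V_j=(X_{j+1}-X_{j-1})/2h$. On an uninterrupted run of readings,
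$$\sum_{j=1}^n(X_j-\bar X)V_j=\frac{(X_n-\bar X)(X_{n+1}-\bar X)-(X_0-\bar X)(X_1-\bar X)}{2h},$$
where $\bar X$ is the weekly mean. The empirical glucose–rate covariance is thus a sum of boundary terms. The mostly negative fitted covariance in that study must come from the ends of recording runs or from the fitting procedure. We have not reanalyzed the data and cannot say which dominates.

For $k=1$, our results suggest a remedy. Several components can share one glucose marginal, and the last two equations in (6) can be added to the quadratic program for the weights. The resulting mixtures are steady and remain dense among steady laws. For $k\ge2$, no finite dictionary permits a steady fit with asymmetric rates.

## 5. Conclusion

We classified the shared Gaussian mixtures that describe a signal together with its derivatives. We also found the order of the dictionary size needed for motion or asymmetry under approximation and under sampling.

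The constants in the exponent of $(\Delta/K)^{\Theta(K)}$ remain undetermined, and our bounds are not numerical guarantees for a small dictionary such as $K=5$. For exact fits to $(X_j,V_j)$ alone, with centered differences, we obtain only the lower bound on $K$ implied by the remark after Theorem A.3.

## Appendix A. Statistical theory and proofs

We treat exact realizability, stability, sharpness and sampling in turn. Let $U$ be the smooth centered stationary Gaussian process with covariance function $e^{-t^2/2}$. Its spectral density is positive, so $(U,\dot U,\dots,U^{(k)})$ has a nondegenerate steady law $\mathcal N(0,\Sigma_*)$. Both $U$ and $\dot U$ have variance one.

**Theorem A.1 (Realizability).** *Let $\alpha$ be continuously differentiable. The curve (1) is realizable if and only if, for every class $Q$ and every $t$,*
$$\sum_{s\in Q}\dot\alpha_s(t)=0,\qquad\sum_{s\in Q}\alpha_s(t)b_s=0,\qquad\sum_{s\in Q}\alpha_s(t)\Gamma_s=0.\tag{6}$$
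*In that case $\operatorname{Mot}=\operatorname{Asym}=0$.*

*Remark.* If the $\theta_s$ are distinct, every weight is constant. If also $b_s\ne0$ for all $s$, as holds generically, no weights satisfy (6).

*Proof of Theorem A.1.* We first recall that polynomial multiples of distinct Gaussian characteristic functions are linearly independent. Restrict a nontrivial relation to a generic line $\xi=\lambda e$, on which the exponents remain distinct and the nonzero polynomials remain nonzero. Continue analytically to $\lambda=-ir$ and let $r\to+\infty$. Among the nonzero terms, the one with the largest projected variance, and then the largest projected mean, dominates. This is a contradiction.

If (1) is realizable, then $\mathcal E_t\equiv0$, so the polynomial attached to each class in (4) vanishes. Differentiating its coefficients in $t$ gives (6).

Conversely, assume (6) and put $D_t=\partial_tf_t+y'\cdot\nabla_yf_t$. The Fourier transform of $\int D_t\,dx_k$ is $\partial_t\mathcal E_t=0$, so $\int D_t\,dx_k=0$. Define
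$$q_t(x)=-\frac1{f_t(x)}\int_{-\infty}^{x_k}D_t(y,z)\,dz=\frac1{f_t(x)}\int_{x_k}^{\infty}D_t(y,z)\,dz.$$
The field $v_t=(y',q_t)$ is smooth in $x$, with local bounds uniform in $t$, and $\partial_tf_t+\operatorname{div}(v_tf_t)=0$. Using the first formula for $x_k<0$ and the second for $x_k>0$, we obtain
$$\int|q_t|f_t\,dx\le\int|x_k|\,|D_t|\,dx.$$
The right side is bounded in $t$ because of the Gaussian tails. By (F1), the flow started from $f_0$ has law $f_t$. Its coordinates satisfy $\dot x_j=x_{j+1}$ for $j<k$, so it is a signal.

The first equation in (6) gives $\operatorname{Mot}=0$. For a class of positive mass, let $\bar m$ and $\bar\Sigma$ be the weighted averages of its $m_s$ and $\Sigma_s$. Their $y$-blocks form the common value of $\theta_s$. The remaining equations read
$$\bar m_j=0\quad(1\le j\le k),\qquad\bar\Sigma_{i+1,j}+\bar\Sigma_{i,j+1}=0\quad(0\le i,j<k).$$
Taking $i=j$ gives $\bar\Sigma_{i,i+1}=0$. Moving along antidiagonals then gives $\bar\Sigma_{ij}=0$ whenever $i+j$ is odd. Hence the marginal of each such class is invariant under $R$. ∎

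**Corollary A.2 (Universality and its failure).** *For $k=1$, steady Gaussian mixtures are $W_1$-dense among steady laws. For $k\ge2$, under any weak limit of steady Gaussian mixtures, $(x_0,x_1)$ is distributed as $(X,SZ)$, with $S\ge0$ and $Z$ independent of $(X,S)$. Hence these mixtures are not even weakly dense among steady laws.*

*Proof of Corollary A.2.* Let $k=1$ and let $(X,V)$ have a steady law. By (3), $\mathbb E[Ve^{i\xi X}]=0$ for all $\xi$, so $\mathbb E[V\mid X]=0$. Approximate $X$ in $L^1$ by a finitely valued function $X'$ of $X$. Approximate $V$ by $V'=\mathbb E[V\mid\mathcal G]$, where $\mathcal G\supset\sigma(X')$ is a finite $\sigma$-field. Then $\mathbb E[V'\mid X']=0$. Adding independent $\mathcal N(0,\epsilon^2\mathsf{Id})$ noise to $(X',V')$ gives a finite mixture satisfying (6).

For $k\ge2$, the preceding proof shows that in every component of positive weight, $x_1$ is centered and independent of $x_0$. This gives the stated representation for each steady mixture. Tightness of $(X_n,S_nZ)$ implies tightness of $(X_n,S_n)$, so the representation passes to weak limits.

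Finally, set
$$P(\omega)=\sin\omega+\tfrac12\sin2\omega.\tag{7}$$
For a uniform phase $\Omega$, the signal $P(\Omega+t)$ is stationary. Its rate is not symmetric, since $\mathbb E\,P'(\Omega)^3=3/4$. ∎

**Theorem A.3 (Stability).** *Consider a bounded dictionary, measurable weights, and an admissible signal with laws $\mu_t$. Suppose that $\operatorname{MMD}(f_t,\mu_t)\le\delta$ for all $t\in[0,1]$, where $0<\delta\le1$.*

1. *The motion satisfies $\operatorname{Mot}\le CK^C\delta^{c/K}$.*
2. *If the weights are constant, there is a steady mixture $f^*$ of at most $K$ Gaussians with $\|f_0-f^*\|_{L^1}\le CK^C\delta^{c/K}$. Consequently, $\operatorname{Asym}\le CK^C\delta^{c/K}$.*

*Remark.* Part 2 also applies when $f_0$ is within $\delta$ of an occupation law with second moment at most $B$. By (5), Step 1 of the proof then holds with $\delta+r/L$ in place of $\delta$, and the later steps do not use the signal.

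Part 1 also covers fits to $(X_j,V_j)$ with centered differences, provided that $X_j$ and $(X_{j+1}-X_j)/h$ have bounded second moments. Let $G$ interpolate the values $(X_j+X_{j+1})/2$ linearly between the times $(j+\frac12)h$. For $|t-jh|<h/2$ we have $\dot G(t)=V_j$ and $\mathbb E|G(t)-X_j|\le Ch$. The bound therefore holds with $\delta+Ch$ in place of $\delta$.

The proof rests on the following univariate estimate. It treats each component as a source for the heat equation, located at its mean and variance.

**Lemma A.4 (Recovery of sources).** *Let $z_s=(\ell_s,\tau_s)\in[-B,B]\times[B^{-1},B]$ for $1\le s\le K$. Given real coefficients with $\sum_s(|a_s|+|a_s'|+|a_s''|)\le1$, define*
$$g=\sum_s(a_s-a_s'\partial_x+a_s''\partial_x^2)\,\mathcal N(\cdot\mid\ell_s,\tau_s),\qquad T\Phi=\sum_s(a_s\Phi+a_s'\partial_x\Phi+a_s''\partial_x^2\Phi)(z_s).$$
*If $\|g\|_\infty\le\delta$ with $\delta>0$, then every smooth compactly supported $\Phi$ on $\mathbb R^2$ satisfies*
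$$|T\Phi|\le CK^C\delta^{c/K}\|\Phi\|_{C^4}.$$

*Proof of Lemma A.4.* For $\tau\in(0,B)$ different from every $\tau_s$, put
$$g_\tau=\sum_{s:\,\tau_s>\tau}(a_s-a_s'\partial_x+a_s''\partial_x^2)\,\mathcal N(\cdot\mid\ell_s,\tau_s-\tau).$$
We first bound $g_\tau$ on $I=[-B-1,B+1]$, and may assume $g_\tau\not\equiv0$.

Replace the derivatives by difference quotients and perturb the variances. This writes $g_\tau$ as a pointwise limit of combinations of at most $3K$ Gaussians with distinct variances. By (F2), the analytic function $g_\tau$ changes sign at $N\le6K$ points.

*A polynomial with the sign of $g_\tau$.* Let $M$ be the number of distinct points $z_s$ with $\tau_s<\tau$, and let $D=N+4M\le10K$. For a polynomial $p$, write $u(x,r)=\mathbb E\,p(x+\sqrt r\,Z)$. We require that:

- $u$ vanish to order at least four in $x$ at each of those $M$ points;
- $u(\cdot,\tau)$ vanish at the $N$ sign changes of $g_\tau$.

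These are $D$ homogeneous linear conditions, so some real $p\ne0$ of degree at most $D$ satisfies them.

Let $n(r)$ count the real zeros of $u(\cdot,r)$ with multiplicity. The degree and leading coefficient do not depend on $r$, so the complex roots vary continuously. Suppose that $u(\cdot,r_0)$ has a real zero $x_*$ of order $d$. As $\epsilon\downarrow0$, for some $A\neq0$,
$$\epsilon^{-d}u(x_*+\epsilon z,\,r_0-\epsilon^2)\to A\,\mathbb E(z+iZ)^d,\qquad \epsilon^{-d}u(x_*+\epsilon z,\,r_0+\epsilon^2)\to A\,\mathbb E(z+Z)^d.$$
The first limit is a multiple of the Hermite polynomial $\mathrm{He}_d$, which has $d$ simple real roots. The roots of the second are those of the first multiplied by $i$, so exactly $d\bmod 2$ of them are real.

By Hurwitz's theorem and conjugation symmetry, $n(r)=n(r_0)$ just before $r_0$. Just after $r_0$, the count is lower by $2\lfloor d/2\rfloor$ for each real zero of order $d$. Thus $n$ is nonincreasing and loses at least four at each of the $M$ points. It follows that $n(\tau)\le D-4M=N$.

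The $N$ prescribed zeros of $u(\cdot,\tau)$ are therefore simple and are its only real zeros. Hence $g_\tau u(\cdot,\tau)$ has constant sign. The terms with $\tau_s<\tau$ contribute nothing to $\int gp$, so the semigroup property gives
$$\int|g_\tau|\,|u(\cdot,\tau)|=\Big|\int gp\,\Big|.\tag{8}$$

*The size of $g_\tau$.* Normalize $\max_I|u(\cdot,\tau)|=1$. Expansion in Chebyshev polynomials bounds the coefficients of $u(\cdot,\tau)$ by $C^K$. Since $p(x)=\mathbb E\,u(x+i\sqrt\tau Z,\tau)$, we get
$$|p(x)|\le(CK)^{CK}(1+|x|)^{10K}.$$
Moreover, $|g|\le\delta$ and $|g(x)|\le Ce^{-cx^2}$, so $|g(x)|\le C\delta^{1/2}e^{-cx^2}$ with a smaller $c$. The right side of (8) is thus at most $(CK)^{CK}\delta^{1/2}$.

Let $\lambda,\kappa\in(0,1]$. By (F3), $|u(\cdot,\tau)|\ge(c\lambda)^{10K}$ on $I$, outside a set of length at most $\lambda$. If $\tau$ is at distance at least $\kappa$ from every $\tau_s$, then $\|g_\tau\|_\infty\le C\kappa^{-3/2}$. For such $\tau$ and a constant $C_1\ge1$,
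$$\int_I|g_\tau|\le C\kappa^{-3/2}\lambda+\big(C_1K^{C_1}/\lambda\big)^{10K}\delta^{1/2}.$$
Choose $\lambda=C_1K^{C_1}\delta^{1/(40K)}$. We may assume $\lambda\le1$, because otherwise the lemma follows from $|T\Phi|\le\|\Phi\|_{C^4}$. The second term then equals $\delta^{1/4}\le\lambda$, and
$$\int_I|g_\tau|\le C\kappa^{-3/2}\lambda.\tag{9}$$

*Recovering $T$.* After multiplication by a fixed cutoff, we may assume that $\Phi$ is supported in $I\times[(2B)^{-1},B+1]$. Put $\Psi=(\partial_\tau-\frac12\partial_x^2)\Phi$. Then
$$\frac{d}{d\tau}\,\mathbb E\,\Phi(\ell+\sqrt{\tau_s-\tau}\,Z,\tau)=\mathbb E\,\Psi(\ell+\sqrt{\tau_s-\tau}\,Z,\tau).$$
Integrate over $(0,\tau_s)$, apply $a_s+a_s'\partial_\ell+a_s''\partial_\ell^2$ at $\ell_s$, and sum over $s$. This yields
$$T\Phi=\int_0^B\Big(\int g_\tau(x)\Psi(x,\tau)\,dx\Big)d\tau.$$
Moving the derivatives in $g_\tau$ onto $\Psi$ bounds the inner integral by $C\|\Phi\|_{C^4}$. Estimate (9) applies outside a set of $\tau$ of length at most $2K\kappa$. Therefore
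$$|T\Phi|\le C(K\kappa+\kappa^{-3/2}\lambda)\|\Phi\|_{C^4},$$
and the choice $\kappa=\lambda^{2/5}$ proves the lemma. ∎

*Proof of Theorem A.3.* Fix $t$. The coefficients in (4) satisfy $\sum_s(|a_s|+w_s)\le3$.

*Step 1: the residual is small.* For $u\in[0,1]$, let $H=\widehat f_u-\widehat\mu_u$. The moment assumptions bound its first and second derivatives by $C$. If $|H(\zeta)|=A$, then $|H|\ge A/2$ on a ball about $\zeta$ of radius $cA\le1$. By (2), $A^{k+3}\le C\delta^2e^{C|\zeta|^2}$. Taylor's formula with step $\delta^{1/(k+3)}$ then gives
$$|H(\zeta)|+|\nabla H(\zeta)|\le C\delta^{1/(k+3)}e^{C|\zeta|^2}.$$
We have $\chi_\mu(\xi)=\widehat\mu(\xi,0)$ and $F_\mu(\xi)=\sum_{j<k}\xi_j\,\partial_{j+1}\widehat\mu(\xi,0)$. Subtracting (3) for the signal thus gives $|\mathcal E_t(\xi)|\le C\delta^ce^{C|\xi|^2}$. Formula (4) also gives $|\mathcal E_t(\xi)|\le Ce^{-c|\xi|^2}$. A geometric mean with sufficiently small weight on the first bound yields
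$$|\mathcal E_t(\xi)|\le C\delta^ce^{-c|\xi|^2}.\tag{10}$$

*Step 2: projections.* For $e\in[1,2]^k$, let $z_s(e)=(\ell_s,\tau_s)$ be the mean and variance of $e\cdot y$ under component $s$. The function $\lambda\mapsto\mathcal E_t(\lambda e)$ is the Fourier transform of a function $g$ as in Lemma A.4, with coefficients
$$a_s,\qquad a_s'=-w_s\,e\cdot b_s,\qquad a_s''=-w_s\,e^\top\Gamma_se.$$
By (10), $\|g\|_\infty\le C\delta^c$. After rescaling the coefficients and enlarging $B$ by constant factors, the lemma gives
$$|T\Phi|\le CK^C\delta^{c_1/K}\|\Phi\|_{C^4}\tag{11}$$
for a constant $c_1>0$, uniformly in $e$.

Both coordinates of $z_s(e)-z_r(e)$ are polynomials in $e$ of degree at most two. One of them has supremum norm at least $c|\theta_s-\theta_r|$ on the cube. By (F3) and a union bound over pairs, there is a set $E\subset[1,2]^k$ of measure at least $1/2$ on which
$$|z_s(e)-z_r(e)|\ge cK^{-4}|\theta_s-\theta_r|\quad\text{for all }s,r.$$

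*Step 3: each cluster nearly balances.* Put $\eta=\delta^{c_1/(5K)}$. Join $s$ and $r$ when $|\theta_s-\theta_r|<\eta$, and call the connected components *clusters*. The parameters in a cluster have diameter at most $K\eta$.

Fix a cluster $Q$, an index $r\in Q$ and a direction $e\in E$. The points $z_s(e)$ with $s\in Q$ are at distance at least $cK^{-4}\eta$ from the remaining points. Choose a smooth cutoff $\psi$, supported in a fixed bounded set, that equals one near the former and zero near the latter, with $\|\psi\|_{C^4}\le CK^{16}\eta^{-4}$.

Apply (11) to $\psi\cdot(x-\ell_r)^j$ for $j=0,1,2$. Since $|\ell_s-\ell_r|\le C\min(1,K\eta)$ on $Q$, we obtain
$$\Big|\sum_Qa_s\Big|+\Big|e\cdot\sum_Qw_sb_s\Big|+\Big|e^\top\Big(\sum_Qw_s\Gamma_s\Big)e\Big|\le CK^C\eta^{-4}\delta^{c_1/K}+CK\eta\le CK^C\eta.$$
This holds for all $e\in E$, so (F3) bounds the coefficients of these polynomials in $e$. Summing over the clusters gives
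$$\sum_{\text{clusters }Q}\Big(\Big|\sum_Qa_s\Big|+\Big|\sum_Qw_sb_s\Big|+\Big|\sum_Qw_s\Gamma_s\Big|\Big)\le\varepsilon,\tag{12}$$
where $\varepsilon=CK^C\eta$ also bounds the diameter of every cluster.

*Step 4: motion.* A Gaussian density is Lipschitz in $L^1$ as a function of its parameters, when these range over a bounded set with covariances bounded below. Replacing each $\varphi_s$ by one representative of its cluster and using (12), we get
$$\|\rho_t-\rho_0\|_{L^1}=\Big\|\sum_sa_s\varphi_s\Big\|_{L^1}\le C\varepsilon.$$
This proves part 1.

*Step 5: construction of $f^*$.* Suppose that the weights are constant and take $t=1$, so that $w_s=\alpha_s$. Write $\pi_s=(m_s,\Sigma_s)$, and let $\Lambda$ be the linear map that sends a mean and covariance to the corresponding pair $(b,\Gamma)$. Discard the clusters of zero mass.

For a cluster of mass $W_Q$, let $\bar\pi$ and $\bar\theta$ be the weighted averages of its $\pi_s$ and $\theta_s$, and put $d_Q=|\Lambda\bar\pi|$. By (12), $\sum_QW_Qd_Q\le\varepsilon$. Using a right inverse of $\Lambda$ on its range, choose $q$ with $\Lambda q=\Lambda\bar\pi$ and $|q|\le Cd_Q$. Define
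$$\pi_s^*=\pi_s-q-\iota(\theta_s-\bar\theta),\qquad s\in Q,$$
where $\iota$ fills the entries involving $x_k$ with zeros. The new parameters have a common $y$-block and satisfy
$$\sum_Q\alpha_s\Lambda\pi_s^*=0,\qquad|\pi_s^*-\pi_s|\le C(d_Q+\varepsilon).$$

If $d_Q+\varepsilon$ is below a small constant, the new covariances are at least $(2B)^{-1}\mathsf{Id}$, and each component changes by at most $C(d_Q+\varepsilon)$ in $L^1$. Otherwise, replace every component of $Q$ by $\mathcal N(0,\Sigma_*)$. The change is then at most $2\le C(d_Q+\varepsilon)$.

Every class of the new dictionary is a union of clusters, each of which satisfies (6). The new mixture $f^*$ is therefore steady, and $\|f_0-f^*\|_{L^1}\le C\varepsilon$. Its asymmetry vanishes by Theorem A.1, which proves part 2. ∎

**Theorem A.5 (Sharp order).** *There are constants $B_0,\Delta_0>0$, depending only on $k$, with the following property. Let $B\ge B_0$, $K\ge7$ and $0<\Delta\le\Delta_0$. Let $\delta_K(\Delta)$ be the infimum of $\sup_t\operatorname{MMD}(f_t,\mu_t)$ over admissible signals and bounded $K$-component models with $\operatorname{Mot}\ge\Delta$. Then*
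$$(\Delta/K)^{CK}\le\delta_K(\Delta)\le(\Delta/K)^{K/10}.$$
*For $k\ge2$, the same bounds hold for steady laws and constant weights under the constraint $\operatorname{Asym}\ge\Delta$. Both statements remain true with the $L^1$ distance in place of MMD.*

*Remark.* For fixed $\Delta$, the least $K$ that permits error $\delta$ therefore has order $\log(1/\delta)/\log\log(1/\delta)$ as $\delta\to0$.

*Proof of Theorem A.5.* The lower bounds follow by rearranging Theorem A.3. Since MMD is at most the $L^1$ distance, it remains to prove the upper bounds in $L^1$. In this part of the proof, constants depend only on $k$.

Let $\beta\in\{0,1\}$ and $0<\eta\le1$. Take a phase $\Omega$ with density $(1+\beta\cos\omega)/2\pi$, independent of $U$. With $P$ as in (7), set
$$G(t)=\eta P(\Omega+t)+U(t),\qquad m(\omega)=\eta\,(P,P',\dots,P^{(k)})(\omega).$$
This signal is stationary when $\beta=0$. In both cases, $J(t)$ has density
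$$\frac1{2\pi}\int_0^{2\pi}\{1+\beta\cos(\omega-t)\}\,\mathcal N(\cdot\mid m(\omega),\Sigma_*)\,d\omega.\tag{13}$$
Let $f_t$ be the average of the integrand over the nodes $\omega_s=2\pi s/K$. This has the form (1), with $\alpha_s(t)=\{1+\beta\cos(\omega_s-t)\}/K$. For large $B_0$, the dictionary is bounded and the signal is admissible.

Put $n=\lfloor K/2\rfloor$ and expand $\mathcal N(\cdot\mid m,\Sigma_*)$ about $m=0$ through degree $n-1$. The $L^1$ norm of the remainder is at most
$$\frac{|\Sigma_*^{-1/2}m|^n\,\mathbb E|\mathrm{He}_n(Z)|}{n!}\le\frac{(C\eta)^n}{\sqrt{n!}}.$$
The polynomial part of the integrand is a trigonometric polynomial in $\omega$ of degree at most $2n-1<K$, so the nodes integrate it exactly. The $L^1$ error is thus at most $2(C\eta)^n/\sqrt{n!}$ for every $t$.

Since $K\ge7$, the nodes are also exact through degree six. Uniformly in $K$, we obtain
$$\int\sin(x_0)f_t\,dx=e^{-1/2}\big\{\tfrac12\eta\sin t+O(\eta^3)\big\}\qquad(\beta=1),$$
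$$\int\sin(x_1)f_0\,dx=e^{-1/2}\big\{-\tfrac18\eta^3+O(\eta^5)\big\}\qquad(\beta=0).$$
For small $\eta$, the first identity gives $\operatorname{Mot}\ge c\eta$. The second gives $\operatorname{Asym}\ge c\eta^3$ when $k\ge2$. Taking $\eta=C\Delta^{1/3}$ makes either quantity at least $\Delta$. If $\Delta_0$ is small enough, the error is at most
$$(C\Delta^{1/3}K^{-1/2})^n\le(\Delta/K)^{n/4}\le(\Delta/K)^{K/10}.\qquad∎$$

Finally, we replace derivatives by finite differences. Let $k=2$ and $0<h\le1$. For a random sequence $(X_j)$, define
$$J_j=\Big(X_j,\ \frac{X_{j+1}-X_{j-1}}{2h},\ \frac{X_{j+1}-2X_j+X_{j-1}}{h^2}\Big).$$

**Theorem A.6 (Sampling threshold).** *Suppose that, for every $j\ge0$, the vector $J_j$ has density $\sum_s\alpha_s(j)\mathcal N(\cdot\mid m_s,\Sigma_s)$ with one bounded dictionary of size $K$. Then*
$$\sup_{j\ge0}\|\rho_j-\rho_0\|_{L^1}\le CKh.$$
*If the weights are constant, then also $\operatorname{Asym}\le CKh$.*

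*Conversely, let $B$ be large, $h$ small, and $K=\lceil2\pi/h\rceil$. There is such a sequence with $\|\rho_{\lfloor1/h\rfloor}-\rho_0\|_{L^1}\ge c$, and a stationary one with constant weights and $\operatorname{Asym}\ge c$.*

*Proof of Theorem A.6.* Define the linear maps
$$L_\pm x=\big(x_0\pm\tfrac h2x_1+\tfrac{h^2}4x_2,\ \ x_1\pm\tfrac h2x_2\big).$$
They satisfy
$$L_+J_j=\Big(\frac{X_j+X_{j+1}}2,\ \frac{X_{j+1}-X_j}h\Big)=L_-J_{j+1}.$$
Form a directed multigraph whose vertices are bivariate Gaussian laws. Component $s$ is an edge from its image under $L_-$ to its image under $L_+$. Distinct Gaussians are linearly independent, so the weight entering a vertex at time $j$ equals the weight leaving it at time $j+1$. Hence the total weight of each connected component of the underlying undirected graph is constant.

Both maps $L_\pm$ are within $Ch$ of the projection onto $y$. Edges that share a vertex therefore satisfy $|\theta_s-\theta_r|\le Ch$, and the parameters in a connected component have diameter at most $CKh$. The first bound follows as in Step 4 of Theorem A.3.

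If the weights are constant, they form a circulation. Every edge of positive weight then lies on a directed cycle of length at most $K$. Around this cycle, the changes in the mean and variance of the first coordinate sum to zero:
$$\sum_{\text{cycle}}h\,\mathbb E_sx_1=0,\qquad\sum_{\text{cycle}}\operatorname{Cov}_s\big(hx_1,\ 2x_0+\tfrac{h^2}2x_2\big)=0.$$
The cycle averages of $\mathbb E_sx_1$ and $\operatorname{Cov}_s(x_0,x_1)$ are thus $0$ and $O(h^2)$. Both quantities are entries of $\theta_s$, so the diameter bound makes them $O(Kh)$ on every edge of the cycle. Hence $\|\varphi_s-\varphi_s\circ R\|_{L^1}\le CKh$, and averaging over $s$ gives the second bound.

For the converse, let $\Omega$ equal $\omega_s=2\pi s/K$ with probability $(1+\beta\cos\omega_s)/K$, independently of $U$. Fix a small $\eta>0$ and set
$$X_j=\eta P(\Omega+2\pi j/K)+U(jh).$$
Given the phase $\Omega+2\pi j/K$ modulo $2\pi$, the vector $J_j$ is Gaussian with parameters that do not depend on $j$. This defines a dictionary of size $K$. For $\beta=0$, the sequence is stationary and the weights are constant.

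As $h\to0$, we have $2\pi/(Kh)\to1$, so the parameters approach $(m(\omega_s),\Sigma_*)$ uniformly in $s$. The dictionary is therefore bounded for small $h$, and the densities of $J_0$ and $J_{\lfloor1/h\rfloor}$ converge in $L^1$ to (13) at $t=0$ and $t=1$. The two sine identities in the proof of Theorem A.5 also hold for (13). They give the required motion for $\beta=1$ and the required asymmetry for $\beta=0$. ∎
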